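# Gram–Schmidt Explains Why Stochastic Rounding Regularizes Tall-and-Thin Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dexter, Boutsikas, Ma, Ipsen and Drineas showed that stochastic rounding of a tall-and-thin matrix very likely produces a large smallest singular value, whatever the rank of the input. Their proof, and its later refinement by Ma, Yu and Drineas, depend on a universality theorem for random matrices. We give a one-page proof that needs only Gram–Schmidt orthogonalization and two scalar tail bounds, both proved here. It yields the full theorem, with explicit constants and a smaller failure probability. The idea is that, after a small correction, the columns of rounding errors are exactly orthogonal to the input matrix and to each other.

## 1 Introduction

Stochastic rounding (SR) dates from the early days of automatic computation, and low-precision machine learning has brought it back into use; see the survey [4]. It sends a real number at random to one of its two representable neighbors, in such a way that the error has mean zero. On the integer grid, for instance, $2.25$ becomes $3$ one time in four, and $2$ otherwise.

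Dexter et al. [5] discovered that these errors act as a regularizer. If a matrix has many more rows than columns, and every column receives enough randomness, then the rounded matrix is far from rank deficient. Our purpose is to give an elementary proof of their theorem.

### 1.1 Our results

Let $\tilde{\mathbf A}$ be the rounded version of $\mathbf A\in\mathbb R^{n\times d}$. Let $\mathcal R$ bound the individual errors, and let $\nu$ be their minimum normalized column variance (Section 4.2). We prove that for every $t>0$,

$$
\sigma_d(\tilde{\mathbf A})\ \ge\ \mathcal R\,\big(\sqrt{n\nu}-3dt\big)
\qquad\text{with probability at least } 1-3d^2e^{-t^2/2}. \tag{1}
$$

Three comments put this bound in context.

1. The choice $t=\sqrt{5\log n}$ gives the main theorem of [5]. That theorem has two unspecified constants, $C$ in the error term and $c$ in the failure probability. We obtain it with $C=1$ and for every $c>0$.
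2. The proof uses no result from Random Matrix Theory (RMT), no matrix concentration inequality, and no covering argument.
3. Adding a covering argument reduces the loss to $O(\sqrt d+t)$, which sharpens the bound in [7]. This refinement is not needed for the theorem of [5].

Section 2 collects background and Section 3 reviews prior work. Section 4 states and proves the bounds, Section 5 lists open questions, and Appendix A contains the refinement.

## 2 Background

We fix notation in Section 2.1, describe the rounding model in Section 2.2, and recall Hoeffding's inequality in Section 2.3.

### 2.1 Notation

Matrices and vectors are set in bold. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm. For $n\ge d$, the smallest singular value of $\mathbf A\in\mathbb R^{n\times d}$ is $\sigma_d(\mathbf A)=\min_{\|\mathbf x\|_2=1}\|\mathbf A\mathbf x\|_2$.

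### 2.2 Stochastic rounding

Let $\mathcal F\subset\mathbb R$ be finite. SR-nearness leaves the elements of $\mathcal F$ unchanged. A number $x$ between consecutive elements $a<b$ of $\mathcal F$ goes to $b$ with probability $(x-a)/(b-a)$, and to $a$ otherwise. The error has mean zero and magnitude at most $b-a$. The entries of a matrix are rounded independently.

### 2.3 Bounding a weighted sum

**Lemma 1** (Hoeffding [6]). *Let $\mathbf e\in\mathbb R^n$ have independent, mean-zero entries in $[-1,1]$, and let $\mathbf q$ be a fixed vector with $\|\mathbf q\|_2\le1$. For $\lambda\in\mathbb R$ and $t>0$,*

$$
\mathbb E\exp(\lambda\,\mathbf q^T\mathbf e)\le e^{\lambda^2/2}
\qquad\text{and}\qquad
\mathbb P\big[|\mathbf q^T\mathbf e|>t\big]\le 2e^{-t^2/2}.
$$

*Proof.* For an entry $\xi$ of $\mathbf e$ and $b\in\mathbb R$, convexity gives $e^{b\xi}\le\cosh b+\xi\sinh b$. Hence $\mathbb E e^{b\xi}\le\cosh b\le e^{b^2/2}$. Multiplying over the entries proves the first bound. Markov's inequality with $\lambda=\pm t$ gives the second. ∎

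## 3 Prior work

We know of two earlier proofs. Both write $\tilde{\mathbf A}=\mathbf A+\mathbf E$ and start from

$$
\sigma_d(\tilde{\mathbf A})\ge\sigma_d(\mathbf E)-\|\mathbf P_{\mathbf A}\mathbf E\|_2,
$$

where $\mathbf P_{\mathbf A}$ is the orthogonal projector onto the range of $\mathbf A$. Dexter et al. [5] bound the second term by applying Hoeffding's inequality to one coordinate at a time. For $\sigma_d(\mathbf E)$ they quote Dumitriu and Zhu [10, Remark 2.11], who derive the required estimate from the universality theorem of Brailovskaya and van Handel [3]. Ma, Yu and Drineas [7] bound the second term by a covering argument, and so reach constant aspect ratios. For $\sigma_d(\mathbf E)$ they quote [3] directly. In both proofs, most of the work lies in [3].

We borrow from [5] the idea of projecting away the range of $\mathbf A$ and bounding the removed coordinates by Hoeffding's inequality. Our change is to project away *the preceding error columns as well*. This adds fewer than $d$ coordinates per column, and no estimate of $\sigma_d(\mathbf E)$ is then needed.

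The individual tools are classical. Gram–Schmidt orthogonalization of independent Gaussian columns underlies Bartlett's decomposition [2]. Conditioning on some columns to study the distance of another from their span is standard in RMT [9]. Step 3 of our proof is the usual lower-tail argument for nonnegative summands, as in Maurer [8]. For isotropic subgaussian matrices without a shift, bounds of the form $\sqrt n-O(\sqrt d+t)$ are proved by covering arguments in [11].

## 4 Bounding the smallest singular value

We begin with an example in Section 4.1, state the theorems in Section 4.2, and specialize them to SR in Section 4.3. The proofs are in Sections 4.4 and 4.5.

### 4.1 A simple example

As in [5], round the $n\times2$ matrix $\mathbf A$ with all entries $1/2$ to $\mathcal F=\{0,1\}$. Both error columns have length $\sqrt n/2$. If they were orthogonal to the all-ones vector and to each other, we would have

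$$
\tilde{\mathbf A}^T\tilde{\mathbf A}=\mathbf A^T\mathbf A+\tfrac n4\,\mathbf I,
$$

which is exactly ridge regularization. Gram–Schmidt achieves this orthogonality by removing three coordinates, each of variance at most $1/4$. So the correction stays bounded in mean square, while the error columns grow like $\sqrt n$.

### 4.2 General random perturbations

Throughout, $\mathbf A\in\mathbb R^{n\times d}$ is fixed, $n\ge d$, and $\tilde{\mathbf A}=\mathbf A+\mathbf E$. As in [5], the entries of $\mathbf E$ are independent with mean zero, and

$$
\max_{i,j}|\mathbf E_{ij}|\le\mathcal R,
\qquad
\nu\equiv\frac1{n\mathcal R^2}\,\min_{1\le j\le d}\ \sum_{i=1}^n\operatorname{Var}(\mathbf E_{ij}).
$$

**Theorem 2** (Main theorem of [5]). *There are absolute constants $c,C>0$ such that, for $n\ge836$, the bound*

$$
\sigma_d(\tilde{\mathbf A})\ge\mathcal R\sqrt n\,\big(\sqrt\nu-\varepsilon_{n,d}\big),
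\qquad
\varepsilon_{n,d}\equiv\sqrt{\frac dn}+2d^2\sqrt{\frac{\log n}{n}}+\frac{C(\log n)^{2/3}}{n^{1/30}}\Big(\frac dn\Big)^{1/54},
$$

*holds with probability at least $1-n^{-c}-2d^2/n^2$.*

We deduce it from the following stronger statement, which is the bound (1).

**Theorem 3.** *For every $t>0$, with probability at least $1-3d^2e^{-t^2/2}$,*

$$
\sigma_d(\tilde{\mathbf A})\ge\mathcal R\,\big(\sqrt{n\nu}-3dt\big).
$$

### 4.3 Perturbations from SR-nearness

By Section 2.2, both theorems apply to SR-nearness whenever $\mathcal R$ bounds the gaps of $\mathcal F$ that contain entries of $\mathbf A$. Consider normalized floating point numbers with basis $\beta$ and precision $p$, without overflow or underflow. One can then take $\mathcal R=\beta^{e_{\max}-p}$, where $e_{\max}$ is the largest exponent among the entries. If all entries lie in $[-1,1]$, one can take $\mathcal R=\beta^{1-p}$.

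### 4.4 Proof of Theorem 3

#### Outline of proof

1. Gram–Schmidt splits $\mathbf E=\mathbf W+\mathbf F$, where $\mathbf W$ acts as an exact regularizer.
2. The correction $\mathbf F$ is small, because it has few coordinates.
3. Every column of $\mathbf E$ is long.
4. A union bound combines the estimates.

#### Proof

Dividing $\mathbf A$ and $\mathbf E$ by $\mathcal R$, we may assume $\mathcal R=1$. Denote their columns by $\mathbf a_j$ and $\mathbf e_j$.

**Step 1.** Apply Gram–Schmidt to the list $\mathbf a_1,\dots,\mathbf a_d,\mathbf e_1,\dots,\mathbf e_{d-1}$. Call the output $\mathbf q_1,\dots,\mathbf q_{2d-1}$, with $\mathbf q_k=\mathbf 0$ when the $k$th vector lies in the span of its predecessors. Define the columns of $\mathbf F$ and $\mathbf W$ by

$$
\mathbf f_j=\sum_{k<d+j}(\mathbf q_k^T\mathbf e_j)\,\mathbf q_k,
\qquad
\mathbf w_j=\mathbf e_j-\mathbf f_j,
\qquad 1\le j\le d.
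$$

Then $\mathbf w_j$ is orthogonal to the span of $\mathbf a_1,\dots,\mathbf a_d,\mathbf e_1,\dots,\mathbf e_{j-1}$, and this span contains $\mathbf w_1,\dots,\mathbf w_{j-1}$. So for every unit vector $\mathbf x$,

$$
\|(\mathbf A+\mathbf W)\mathbf x\|_2^2=\|\mathbf A\mathbf x\|_2^2+\sum_{j=1}^d x_j^2\,\|\mathbf w_j\|_2^2\ \ge\ \min_j\|\mathbf w_j\|_2^2 .
$$

Since $\tilde{\mathbf A}=(\mathbf A+\mathbf W)+\mathbf F$ and $\|\mathbf w_j\|_2\ge\|\mathbf e_j\|_2-\|\mathbf F\|_2$, the triangle inequality gives

$$
\sigma_d(\tilde{\mathbf A})\ \ge\ \min_j\|\mathbf e_j\|_2-2\|\mathbf F\|_2. \tag{2}
$$

**Step 2.** For $k<d+j$, the vector $\mathbf q_k$ is determined by $\mathbf A$ and $\mathbf e_1,\dots,\mathbf e_{j-1}$, so it is independent of $\mathbf e_j$. Conditioning on $\mathbf q_k$ and applying Lemma 1 gives

$$
\mathbb P\big[|\mathbf q_k^T\mathbf e_j|>t\big]\le2e^{-t^2/2}.
$$

There are $\sum_{j=1}^d(d+j-1)=d(3d-1)/2$ such coordinates, and their squares sum to $\|\mathbf F\|_F^2$. Hence, except with probability at most $d(3d-1)e^{-t^2/2}$,

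$$
2\|\mathbf F\|_2\le2\|\mathbf F\|_F\le t\sqrt{2d(3d-1)}\le(3d-1)\,t. \tag{3}
$$

**Step 3.** Fix $j$ and put $s=(\mathbb E\|\mathbf e_j\|_2^2)^{1/2}\ge\sqrt{n\nu}$. We claim that

$$
\mathbb P\big[\|\mathbf e_j\|_2<s-t\big]\le e^{-t^2/2}. \tag{4}
$$

The event is empty if $s\le t$, so assume $s>t$ and set $\lambda=t/s$. We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\mathbf E_{ij}^4\le\mathbf E_{ij}^2$. Therefore

$$
\mathbb E\,e^{-\lambda\|\mathbf e_j\|_2^2}
\le\prod_{i=1}^n\Big(1-\big(\lambda-\tfrac{\lambda^2}2\big)\,\mathbb E[\mathbf E_{ij}^2]\Big)
\le e^{-(\lambda-\lambda^2/2)s^2}
=e^{-ts+t^2/2}.
$$

On the event in (4), $\lambda\|\mathbf e_j\|_2^2\le\lambda(s-t)^2\le t(s-t)$. By Markov's inequality, its probability is at most $e^{t(s-t)}e^{-ts+t^2/2}=e^{-t^2/2}$.

**Step 4.** Take a union bound over the failure of (3) and the $d$ events in (4). Their total probability is at most $3d^2e^{-t^2/2}$. Outside these events, (2) gives

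$$
\sigma_d(\tilde{\mathbf A})\ge\big(\sqrt{n\nu}-t\big)-(3d-1)\,t=\sqrt{n\nu}-3dt. \qquad ∎
$$

### 4.5 Proof of Theorem 2

Take $t=\sqrt{5\log n}$ in Theorem 3. The failure probability is at most $3d^2n^{-5/2}\le2d^2/n^2$. For integers $d$ we have $(2d-3)(d-2)\ge0$, so $3\sqrt5\,d\le7d\le2d^2+6$. Thus

$$
\frac{3dt}{\sqrt n}\le2d^2\sqrt{\frac{\log n}n}+6\sqrt{\frac{\log n}n}.
$$

Since $\frac1{30}+\frac1{54}<\frac16$ and $n\ge836>9^3$,

$$
\frac{(\log n)^{2/3}}{n^{1/30}}\Big(\frac dn\Big)^{1/54}\ge\frac{\sqrt{\log n}}{n^{1/6}}\ge9\sqrt{\frac{\log n}n}. \tag{5}
$$

Hence $3dt/\sqrt n\le\varepsilon_{n,d}$ with $C=1$. The term $n^{-c}$ was not used, so every $c>0$ is admissible. ∎

**Remark 4.** For $d\ge4$ we have $7d\le2d^2$, so the first and third terms of $\varepsilon_{n,d}$ can be deleted.

**Remark 5.** Theorem 2 also holds for independent errors with nonzero means. Move $\mathbb E[\mathbf E]$ into $\mathbf A$ and replace $\mathcal R$ by $2\mathcal R$. This leaves $\mathcal R\sqrt{n\nu}$ unchanged and doubles the loss. Since $14d\le2d^2+24$ for integers $d$, inequality (5) shows that $C=3$ suffices.

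## 5 Future work

First, the loss of order $\sqrt d$ in Appendix A cannot be avoided for general perturbations. For $\mathbf A=\mathbf 0$, independent random signs, and $d/n$ tending to a limit in $(0,1)$, the smallest singular value is $\sqrt n-\sqrt d+o(\sqrt n)$ almost surely [1]. We do not know how close an argument of the present kind can come to the best constant in front of $\sqrt d$.

Second, our decomposition can use up to $2d$ orthogonal directions in $\mathbb R^n$. Nearly square matrices therefore call for a different idea.

## Appendix A. A sharper bound

Step 2 bounds $\|\mathbf F\|_2$ by the Frobenius norm. We can instead use the standard covering argument that Ma, Yu and Drineas apply to $\mathbf P_{\mathbf A}\mathbf E$ in [7, Lemma 3.1]. Our directions $\mathbf q_k$ are random, so we expose the columns one at a time.

**Theorem 6.** *In the setting of Section 4.2, for every $t>0$, with probability at least $1-e^{-t^2/2}$,*

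$$
\sigma_d(\tilde{\mathbf A})\ge\mathcal R\,\big(\sqrt{n\nu}-20\sqrt d-5t\big).
$$

*Proof.* Let $\mathcal R=1$ and $u=4\sqrt d+t$. Define $\mathbf G\in\mathbb R^{(2d-1)\times d}$ by $\mathbf G_{kj}=\mathbf q_k^T\mathbf e_j$ for $k<d+j$, and $\mathbf G_{kj}=0$ otherwise. Then $\mathbf F=[\mathbf q_1\ \cdots\ \mathbf q_{2d-1}]\,\mathbf G$, so $\|\mathbf F\|_2\le\|\mathbf G\|_2$.

For fixed unit vectors $\mathbf x$ and $\mathbf y$,

$$
\mathbf y^T\mathbf G\mathbf x=\sum_{j=1}^dx_j\,\mathbf z_j^T\mathbf e_j,
\qquad
\mathbf z_j\equiv\sum_{k<d+j}y_k\,\mathbf q_k .
$$

Each $\mathbf z_j$ has norm at most one and is determined by $\mathbf e_1,\dots,\mathbf e_{j-1}$. Integrating out $\mathbf e_d,\dots,\mathbf e_1$ in this order, Lemma 1 gives

$$
\mathbb E\exp(u\,\mathbf y^T\mathbf G\mathbf x)\le\prod_{j=1}^d e^{u^2x_j^2/2}=e^{u^2/2}.
$$

By Markov's inequality, $\mathbb P[\mathbf y^T\mathbf G\mathbf x>u]\le e^{-u^2/2}$.

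The unit sphere of $\mathbb R^m$ has a subset of at most $9^m$ points that comes within distance $1/4$ of every unit vector [11, Lemma 5.2]. Choose such nets for $m=d$ and $m=2d-1$. Replacing the leading singular vectors of $\mathbf G$ by their nearest net points changes $\mathbf y^T\mathbf G\mathbf x$ by at most $\|\mathbf G\|_2/2$. So $\|\mathbf G\|_2$ is at most twice the maximum of $\mathbf y^T\mathbf G\mathbf x$ over the nets, and

$$
\mathbb P\big[\|\mathbf F\|_2>2u\big]\le9^{3d-1}e^{-u^2/2}.
$$

Combine this with (2), and with (4) for $u$ in place of $t$. We get $\sigma_d(\tilde{\mathbf A})\ge\sqrt{n\nu}-5u$, except with probability at most

$$
(9^{3d-1}+d)\,e^{-u^2/2}\le9^{3d}e^{-8d}e^{-t^2/2}\le e^{-t^2/2}. \qquad ∎
$$

Taking $t=(n\nu)^{1/4}$ shows that $\sigma_d(\tilde{\mathbf A})\ge(1-o(1))\,\mathcal R\sqrt{n\nu}$ with probability tending to one whenever $d=o(n\nu)$.

For failure probability $n^{-a}$ with $a>0$ fixed, the loss in Theorem 6 is $O(\sqrt d+\sqrt{\log n})$, in units of $\mathcal R$. The loss in [7, Theorem 2] has an additional term, inherited from [3], of order $n^{1/3}(\log n)^{2/3}$ when $\nu$ is bounded away from zero. Theorem 6 shows that this term is unnecessary.
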